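# Single-Path Virtual Private Networks with Link Capacities: A Polylogarithmic Bicriteria Approximation under the No-Bottleneck Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

To provision a virtual private network, one fixes a path for each pair of terminals and reserves enough bandwidth for every traffic matrix that obeys given thresholds at the terminals. Gupta, Kleinberg, Kumar, Rastogi and Yener showed that even feasibility is NP-hard when links have capacities. Their bicriteria approximation for that case routes traffic fractionally. Fractional relaxations can underestimate the congestion of single paths by a polynomial factor.

We give a randomized polynomial-time algorithm for the single-path problem on undirected graphs, in both the symmetric and the asymmetric model. On a feasible instance in which no threshold exceeds the smallest capacity, it exceeds the optimal cost and the capacities by polylogarithmic factors. For arbitrary thresholds, each edge may need a further $O(\log n)$ times the largest threshold.

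For unit thresholds and capacities, we also determine the least congestion of single-path oblivious routing in every undirected graph, up to a factor $O(\log^2 n\log\log n)$. It is governed by cuts and by a sum of squares over vertex partitions. The partition into singletons gives the classical lower bound of Borodin–Hopcroft type.

## 1 Introduction

Suppose that several sites lease bandwidth from a large network. Each site knows how much traffic it will exchange in total, but not with whom. The provider must fix one path for each pair of sites and set aside enough bandwidth for whatever traffic appears. This is the *hose model* of a virtual private network (VPN) [6, 8].

We use the formulation of Gupta, Kleinberg, Kumar, Rastogi and Yener [14]. The input is a connected simple undirected graph $G=(V,E)$ on $n$ vertices, with costs $c_e\ge0$, capacities $u_e>0$, and a set $W\subseteq V$ of $k\ge2$ terminals. In the symmetric problem $SymG$, terminal $i$ has a *threshold* $b(i)$, and nonnegative demands $d_{ij}$ on unordered pairs are *valid* if $\sum_j d_{ij}\le b(i)$ for all $i$. In the asymmetric problem $AsymG$ the pairs are ordered, and validity means $\sum_j d_{ij}\le b_{out}(i)$ and $\sum_j d_{ji}\le b_{in}(i)$. We write $b_{\max}$ for the largest threshold.

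A *routing* chooses one path $P_{ij}$ for each pair. Its *reservation* is the vector
$$x_e=\max_{d\text{ valid}}\ \sum_{ij:\,e\in P_{ij}}d_{ij}.$$
Its cost is $c\cdot x$, and its *congestion* is $\max_e x_e/u_e$. An instance is *feasible* if some routing has $x\le u$, and $OPT$ is then the least cost of such a routing.

Without capacities, these problems are well understood. An optimal solution to $SymG$ is a tree, which can be found in polynomial time [11, 14], and $AsymG$ has a constant-factor approximation [15]. With capacities, Gupta et al. proved that feasibility is NP-hard. They also gave a bicriteria approximation, but it splits the traffic of each pair over many paths.

Two examples show why neither trees nor fractional flows solve the capacitated problem. Both have unit thresholds and capacities. First, put $k$ terminals on the diagonal of a $k\times k$ grid, and route the pair $i<j$ along row $i$ and then column $j$. This has congestion 1, while every tree has congestion $\Omega(k)$ at its centroid. Second, let every vertex of a hypercube be a terminal. Fixed fractional flows achieve constant congestion [22], but single paths need $\Omega(\sqrt n/\log n)$ [20]. The difference is that the grid has room for all pairs of terminals to meet, and the hypercube does not.

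**Our results.** Our main result (Theorem 4.3) is a randomized polynomial-time algorithm for feasible instances of $SymG$ and $AsymG$. With high probability, it finds a routing with
$$c\cdot x\le(\log n)^{O(1)}\,OPT,\qquad x_e\le(\log n)^{O(1)}u_e+O(b_{\max}\log n)\quad\text{for all }e.$$
An additive term involving the largest demand is familiar from unsplittable flow [5]. It is absorbed under the *no-bottleneck assumption* $b_{\max}\le\min_e u_e$. When all thresholds are equal this assumption loses nothing, since no path can use an edge of smaller capacity.

If costs are ignored, the factor multiplying $u_e$ improves to $O(\log^2n\log\log n)$ (Theorem 3.6). In particular, we approximate to within this factor the best deterministic oblivious routing of permutations in any given undirected graph with unit capacities.

We also identify the obstructions to routing. Take unit thresholds and capacities at least 1, and let $u(\delta S)$ be the capacity of the edges leaving $S$. Let $\lambda$ be the larger of
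$$\lambda_{cut}=\max_{\emptyset\ne S\subsetneq V}\frac{\min\{|W\cap S|,|W\setminus S|\}}{u(\delta S)}\qquad\text{and}\qquad\lambda_{part}=\max_{\mathcal P}\frac{k}{\sqrt{\sum_{S\in\mathcal P}u(\delta S)^2}},$$
where $\mathcal P$ ranges over the partitions of $V$ with at most $k/2$ terminals in each part. The least congestion for $SymG$ lies between $\lambda/2$ and $O(\log^2n\log\log n)(\lambda+1)$ (Theorem 3.1).

Our solutions replace the single hub of the optimal tree by a hub for each pair. Each terminal reaches its hubs by a branching random walk. Without costs, the hubs and the branching pattern can be read off a decomposition tree of the graph. Costs require a second idea, because the right tree then depends on the unknown optimal reservation. We compute a small family of vertex distributions through which the walks can be redirected, and select among them by a linear program.

**Connections to Related Work.** The closest work is Section 4 of [14]. If each pair may use a fixed fractional flow, the capacitated problem is a linear program [1, 7]. The hypercube shows that no rounding of this program has a sub-polynomial guarantee relative to it. We know of no earlier sub-polynomial guarantee for the capacitated single-path problem in general graphs, even without costs.

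Borodin and Hopcroft [4] proved the first polynomial lower bound for deterministic oblivious routing. Kaklamanis, Krizanc and Tsantilas [20] improved it to $\Omega(\sqrt n/\Delta)$ in graphs of maximum degree $\Delta$, and matched it on the hypercube. This bound is the term of $\lambda_{part}$ given by the partition into singletons. The known positive results for general graphs use fractional or randomized routes [3, 17, 21], or several paths per pair [23]. Pairwise touching connected subgraphs of small overlap also appear in graph minor theory, as fractional clique minors and brambles of low congestion [9, 18].

We use the decomposition trees of Räcke [21], as constructed by Harrelson, Hildrum and Rao [17], and the sparse covers of Awerbuch and Peleg [2]. Three further ingredients adapt known ideas. The dual description of a reservation is standard [1, 19]. Lemma 4.1 is a variant of the hop-constrained expander decomposition of Haeupler, Räcke and Ghaffari [16], from which we take the ideas of lengthening edges and of demands that decay exponentially with distance. The rounding in Section 4.2 follows Garg, Konjevod and Ravi [10], and its analysis for packing constraints follows Guo et al. [13]. We prove the versions that we need.

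## 2 Hub Solutions

It suffices to give algorithms for $AsymG$. Given an instance of $SymG$, set $b_{in}=b_{out}=b$. A symmetric routing with reservation $x$ is an asymmetric routing with reservation at most $2x$, since $(d_{ij}+d_{ji})/2$ is a valid symmetric demand. Conversely, keeping the paths $P_{ij}$ with $i<j$ turns an asymmetric routing into a symmetric one without increasing the reservation.

We split each terminal into a *sender* and a *receiver* at the same vertex. Each has a single threshold $b_i$, and those with threshold zero are dropped. A sender and a receiver at the same vertex are joined by the path with no edges, which affects no reservation. We assume throughout that $n\ge4$.

### 2.1 Ownership

Give each sender and each receiver $i$ a set $H_i$ of edges that it *owns*. These sets *cover* a routing if $P_{ij}\subseteq H_i\cup H_j$ for every sender $i$ and receiver $j$.

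**Lemma 2.1** *If the sets $H_i$ cover a routing with reservation $x$, then $x_e\le\sum_{i:e\in H_i}b_i$ for all $e$. Every routing has a cover for which equality holds.*

**Proof:** The value $x_e$ is a maximum fractional $b$-matching in the bipartite graph of pairs whose path uses $e$. By duality and total unimodularity, it equals the least weight of a vertex cover of that graph. The sets $H_i$ cover the routing exactly when the owners of each edge form such a vertex cover. ∎

Say that $i$ is *present* in $S\subseteq V$ if it is located in $S$ or owns an edge of $\delta S$.

**Lemma 2.2** *Fix a cover of a routing, a sender $i$ and a receiver $j$. Every partition of $V$ has a part in which both are present.*

**Proof:** Suppose not, and follow $P_{ij}$. The sender is present in the first part. If it is present in the current part and the path leaves along $e$, then $j$ does not own $e$. So $i$ owns $e$ and is present in the next part. Hence $i$ is present in the last part, which contains $j$, a contradiction. ∎

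A *plan* draws the sets $H_i$ independently at random, in such a way that $H_i\cup H_j$ always contains a path from sender $i$ to receiver $j$. Its *load* is $\xi_e=\sum_i b_i\Pr[e\in H_i]$.

**Lemma 2.3** *With probability at least $1/2$, a sample from a plan of load $\xi$ gives a routing with $c\cdot x\le4\,c\cdot\xi$ and $x_e=O(\xi_e+b_{\max}\log n)$ for all $e$.*

**Proof:** Choose $P_{ij}$ inside $H_i\cup H_j$. By Lemma 2.1, $x_e$ is at most a sum of independent variables in $[0,b_{\max}]$ with total mean $\xi_e$. Apply a Chernoff bound to each edge and Markov's inequality to the cost. ∎

Reservations can be computed in polynomial time, so repetition amplifies the success probability.

### 2.2 Hub forests

Let $\mu,\nu$ be distributions on $V$. A *random path from $\mu$ to $\nu$* is a random simple path, possibly without edges, whose first and last vertices have these laws. We can concatenate it with a random path from $\nu$ to $\pi$ by drawing the second path conditioned on its first vertex and deleting cycles. The probabilities of using an edge at most add.

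Fix integers $q\ge2$ and $L\ge1$, and put $K=q^L$. For the rest of this section all thresholds are 1, there are at most $K$ receivers, and the senders are divided into $N$ groups of size at most $K$. Let $\nu_0$ be the law of the location of a uniformly random receiver. Define $\nu_g$ in the same way for the senders of group $g$. A *backbone* consists of random paths $B_g$ from $\nu_{g-1}$ to $\nu_g$, for $1\le g\le N$. Its load on $e$ is $K\sum_g\Pr[e\in B_g]$.

**Definition 2.4** *A* hub forest *consists of $N$ complete $q^2$-ary trees of height $L$, with a distribution on $V$ at each node. The $g$th root has distribution $\nu_g$. Each leaf has a point mass, at a vertex called its* hub. *Each non-root node $z$ has a random path $F_z$ from its parent's distribution to its own. The load of the forest on $e$ is*
$$\sum_z q^{\mathrm{height}(z)}\Pr[e\in F_z].$$

Leaves have height 0, and different leaves may have the same hub.

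**Lemma 2.5** *A backbone of load $\xi$ and a hub forest of load $\xi'$ give a plan of load at most $\xi+2\xi'$.*

**Proof:** In each tree, name the nodes of height $t$ by pairs $(I,J)$ of strings in $[q]^{L-t}$, so that a child extends both strings of its parent by one symbol. Every sender and receiver draws a uniformly random string in $[q]^L$.

A sender of group $g$ visits the nodes $(I,J)$ of tree $g$ for which $I$ is a prefix of its string. Its position at the root is its own location. At any other visited node $z$, it draws $F_z$ conditioned to start at its position at the parent. It owns the edges of this path, and the last vertex becomes its position at $z$.

A receiver starts at its own location and follows $B_1,\dots,B_N$, owning their edges. This gives it a position at each root. In every tree it then acts like a sender, with $J$ in place of $I$.

A sender and a receiver both visit the leaf of the sender's tree that is named by their two strings. So each owns a walk to the hub of that leaf.

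A uniformly random sender of group $g$ visits a node $z$ of height $t$ in tree $g$ with probability $q^t/K$. Given that it does, induction from the root shows that its path to $z$ has the law of $F_z$. The senders therefore contribute at most $\xi'$ to the load. In the same way, the receivers contribute at most $\xi+\xi'$. ∎

### 2.3 Forests from decomposition trees

A *demand* $D$ is a nonnegative weight on ordered pairs of vertices. We write $D(S)$ for the total weight of the pairs separated by $S$. A *flow* for $D$ is a fractional multicommodity flow, and its load on $e$ is the total flow on $e$. Thus a flow for the product demand $s\,\mu\otimes\nu$ is a random path $P$ from $\mu$ to $\nu$ with independent ends, and has load $s\Pr[e\in P]$.

**Theorem 2.6 ([17, 21])** *There is $\beta=\Theta(\log^2n\log\log n)$ with the following property. Given $x\in\mathbb R^E_{\ge0}$, one can compute in polynomial time a tree $T(x)$ with leaf set $V$ such that every demand $D$ with $D(S)\le x(\delta S)$ for all sides $S$ of tree edges has a flow of load at most $\beta x$.*

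If the support of $x$ is disconnected, we join the trees of its components at a new node. The flow can be found by linear programming.

Root $T(x)$ at any node, possibly a leaf. The *cluster* of a tree edge is the set of vertices on the side away from the root. In depth-first order, each cluster is an interval of $V$.

Let $\phi:V\to\mathbb Z_{\ge0}$ have total $NK^2$. List $V$ in depth-first order, repeating each vertex $v$ exactly $\phi(v)$ times. For $0\le t\le L$, cut the list into consecutive *blocks of height $t$*, each with $q^{2t}$ entries. Let $\mu_X$ be the law of a uniformly random entry of block $X$, and put
$$D_\phi=\sum_Xq^{\mathrm{height}(X)}\mu_X\otimes\mu_X.$$

**Lemma 2.7** *(a) Every cluster $S$ satisfies $D_\phi(S)\le16\min\{K,\sqrt{\phi(S)}\}$.*

*(b) Number the blocks of height $L$ as $X_1,\dots,X_N$ in any way, and put $D_1=K\sum_g\nu_g\otimes\mu_{X_g}$. A flow for $D_\phi+D_1$ of load $\xi$ gives a hub forest of load at most $q\xi$. Its non-root nodes are the blocks $X$ of height less than $L$, with distributions $\mu_X$.*

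**Proof:** (a) At each height $t$, at most two blocks have entries both inside and outside $S$. Each contributes at most $2q^t\mu_X(S)\le2\min\{q^t,\phi(S)/q^t\}$. Summing geometric series gives $\sum_{t\le L}\min\{q^t,\phi(S)/q^t\}\le\min\{2K,4\sqrt{\phi(S)}\}$.

(b) The blocks inside $X_g$ form a complete $q^2$-ary tree, whose root we give the distribution $\nu_g$. For a block $X$ of height $t\ge1$, the flow contains a random path of weight $q^t$ from the distribution of that node to $\mu_X$. For a child $Y$, obtain $F_Y$ by drawing a vertex from $\mu_Y$ and conditioning this path to end there. Since $\mu_X$ is the average of the $\mu_Y$, the paths $F_Y$ average to the original path. Their total weight is $q^2\cdot q^{t-1}=q\cdot q^t$. ∎

## 3 Network Design without costs

### 3.1 The Symmetric Case

We begin with unit thresholds, where the hubs come from a maximum flow in the decomposition tree. Recall that $\lambda=\max\{\lambda_{cut},\lambda_{part}\}$.

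**Theorem 3.1** *In an instance of $SymG$ with unit thresholds and all $u_e\ge1$, the least congestion $\lambda^*$ of a routing satisfies*
$$\lambda/2\ \le\ \lambda^*\ \le\ O(\beta)(\lambda+1).$$

**Proof:** Let $x\le\lambda^*u$ be the reservation of an optimal routing. Matching terminals across a cut gives $x(\delta S)\ge\min\{|W\cap S|,|W\setminus S|\}$, so $\lambda^*\ge\lambda_{cut}$.

Now view the routing as an asymmetric one, with reservation at most $2x$, and take the exact cover of Lemma 2.1. If $S$ contains at most $k/2$ terminals, then the total number of senders and receivers present in $S$ is at most $2|W\cap S|+2x(\delta S)\le4x(\delta S)$. They form at most $4x(\delta S)^2$ sender–receiver pairs. By Lemma 2.2, every partition in the definition of $\lambda_{part}$ satisfies $k^2\le4\sum_Sx(\delta S)^2$. Hence $\lambda^*\ge\lambda_{part}/2$.

For the upper bound, take $q=2$, $N=1$ and $k\le K<2k$. Both $\nu_0$ and $\nu_1$ are uniform on $W$, so the backbone needs no edges. Root $T(u)$ at an internal node such that every cluster has at most $k/2$ terminals. To find one, start at any internal node and keep moving toward a side with more than $k/2$ terminals. This never enters a leaf, since $k\ge2$.

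Give the tree edge of cluster $S$ the capacity $\lceil(2\lambda u(\delta S))^2\rceil$. A minimal cut between the root and the leaves corresponds to a partition into clusters. Since $\lambda\ge\lambda_{part}$, its capacity is at least $4k^2\ge K^2$. So there is an integral flow of value $K^2$ from the root to the leaves.

Let $\phi(v)$ be the amount that reaches $v$. Every cluster satisfies $\sqrt{\phi(S)}\le(2\lambda+1)u(\delta S)$, and also
$$D_1(S)\le K\nu_1(S)+\phi(S)/K\le2\lambda u(\delta S)+\sqrt{\phi(S)}.$$
Lemma 2.7 and Theorem 2.6 give a hub forest of load $O(\beta)(\lambda+1)u$. Lemmas 2.5 and 2.3 turn it into the required routing. ∎

Each part in the definition of $\lambda_{part}$ has $u(\delta S)\ge|W\cap S|/\lambda_{cut}$, and so $\lambda_{part}\le\sqrt k\,\lambda_{cut}$. Thus $\lambda^*=O(\beta)(\sqrt k\,\lambda_{cut}+1)$ in the setting of the theorem, and the hypercube is close to the worst case.

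### 3.2 The Asymmetric Case

A *unit instance* has exactly $K=q^L$ receivers and $NK$ senders, all of threshold 1. Several of them may share a vertex. Let $\mathrm{out}(S)$ and $\mathrm{in}(S)$ count the senders and the receivers located in $S$.

A vector $x$ is *sufficient* for a unit instance if some routing has reservation at most $x$. Every sufficient vector satisfies the *cut condition*
$$x(\delta S)\ge\min\{\mathrm{out}(S),\mathrm{in}(V\setminus S)\}\qquad\text{for all }S\subseteq V.$$
The following reduction is proved in the Appendix.

**Lemma 3.2** *Let $2\le q\le n$. A feasible instance of $AsymG$ can be replaced by one that is equivalent up to scaling, for which we can compute in polynomial time a unit instance and a vector $x^0$ as follows. Here $x^*$ is the reservation of an optimal routing.*

*(a) $K\le8kq$, $N\le3k$, and $u_e\le K$ for all $e$.*

*(b) The vector $6x^*$ is sufficient for the unit instance.*

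*(c) $x^0\le u$, $c\cdot x^0\le OPT$, and $6x^0$ satisfies the cut condition.*

*(d) A plan of load $\xi$ for the unit instance gives a plan of load at most $2\xi+4x^0$ for the instance of $AsymG$.*

Fix a unit instance. A *median* of a distribution on $V$ is a node of $T(x)$ whose removal leaves components of mass at most $1/2$. From now on we root $T(x)$ at a median of $\nu_0$, so every cluster has $\mathrm{in}(S)\le K/2$. If $x$ satisfies the cut condition, then every cluster satisfies
$$x(\delta S)\ge\min\{\mathrm{out}(S),K/2\}\qquad\text{and}\qquad x(\delta S)\ge\mathrm{in}(S).\tag{3.1}$$
The first inequality is the cut condition for $S$. It implies the second when $\mathrm{out}(S)\ge K/2$. Otherwise $\mathrm{out}(V\setminus S)\ge K/2$, and the second follows from the cut condition for $V\setminus S$.

For a division of the senders into $N$ groups of size $K$, put
$$D_0=K\sum_{g=1}^N(\nu_g\otimes\nu_g+\nu_{g-1}\otimes\nu_g).$$
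A flow for $D_0$ contains a backbone.

**Lemma 3.3** *If $x$ satisfies the cut condition, we can find groups in polynomial time such that $D_0(S)\le15x(\delta S)$ for every cluster $S$ of $T(x)$.*

**Proof:** List the senders in depth-first order and cut the list into consecutive groups. The senders in $S$ form an interval. So at most two terms $\nu_g\otimes\nu_g$ cross $S$, and at most four terms $\nu_{g-1}\otimes\nu_g$ with $g\ge2$ do. By (3.1), each contributes at most $\min\{K,2\,\mathrm{out}(S)\}\le2x(\delta S)$. The term $\nu_0\otimes\nu_1$ contributes at most $\mathrm{in}(S)+\min\{K,\mathrm{out}(S)\}\le3x(\delta S)$. ∎

The next lemma extracts hubs from an arbitrary routing. Its proof uses a core subtree similar to the one found in [14] for asymmetric tree solutions.

**Lemma 3.4** *If $x$ is sufficient, there is $\phi:V\to\mathbb Z_{\ge0}$ of total $NK^2$ such that every cluster $S$ of $T(x)$ satisfies*
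$$\min\{K,\sqrt{\phi(S)}\}\le2x(\delta S)\qquad\text{and}\qquad|\phi(S)/K-\mathrm{out}(S)|\le2x(\delta S).\tag{3.2}$$
*Such a $\phi$ can be computed from $x$ in polynomial time.*

**Proof:** Take a routing with reservation at most $x$ and its exact cover from Lemma 2.1. At most $x(\delta S)$ senders and receivers own an edge of $\delta S$. Call a cluster *heavy* if $\mathrm{out}(S)\ge K/2$, and *light* otherwise. The root and the edges of the heavy clusters form a subtree, the *core*. Let $r_i$ be the core node closest to the location of sender $i$.

We claim that each sender $i$ and receiver $j$ have a leaf $h_{ij}$ with the following property. For every edge on the tree path from $r_i$ to $h_{ij}$, both $i$ and $j$ are present in the side of that edge away from $r_i$. If $r_i$ is a leaf, take $h_{ij}=r_i$. Otherwise, suppose that no leaf works, and take the first failing edge on each path from $r_i$ to a leaf. The far sides of these edges partition $V$, which contradicts Lemma 2.2.

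Let $\phi(v)$ count the pairs with $h_{ij}=v$.

Suppose that $S$ is light. Then no $r_i$ lies below its edge, so $h_{ij}\in S$ implies that $i$ and $j$ are present in $S$. By (3.1), at most $2x(\delta S)$ senders and at most $\min\{K,2x(\delta S)\}$ receivers are present. Hence $\sqrt{\phi(S)}$, $\phi(S)/K$ and $\mathrm{out}(S)$ all lie in $[0,2x(\delta S)]$, which gives (3.2).

Suppose that $S$ is heavy. Then $K\le2x(\delta S)$ by (3.1). Each sender $i$ is located on the same side of the edge of $S$ as $r_i$. If $h_{ij}$ is on the other side, then $i$ is present there without being located there, so it owns an edge of $\delta S$. There are at most $x(\delta S)$ such senders, and each belongs to $K$ pairs. Hence $|\phi(S)-K\,\mathrm{out}(S)|\le Kx(\delta S)$.

Finally, (3.2) confines each $\phi(S)$ to an interval. The totals attainable in each subtree therefore form an interval of integers. We compute these intervals bottom-up and then choose $\phi$ top-down. ∎

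It remains to match the groups with the blocks of height $L$.

**Lemma 3.5** *Let $x$ be sufficient, and suppose that the groups satisfy $D_0(S)=O(x(\delta S))$ for every cluster of $T(x)$. From $x$ and the groups we can compute in polynomial time a vector $\phi$, a flow for $D_\phi$ of load $O(\beta)x$, and a hub forest as in Lemma 2.7(b) of load $O(q\beta)x$.*

**Proof:** Take $\phi$ from Lemma 3.4. Lemma 2.7(a) gives $D_\phi(S)\le32x(\delta S)$ for every cluster. By Theorem 2.6 and Lemma 2.7(b), it is enough to number the blocks $X$ of height $L$ so that $D_1(S)=O(x(\delta S))$.

Choose a median for each of $\nu_1,\dots,\nu_N$ and for each such $\mu_X$. Match the two families bottom-up, pairing as many medians as possible within each subtree, and let $X_g$ be the partner of group $g$.

Fix a cluster $S$. Let $\chi(\nu)$ be 1 if the median of $\nu$ lies below the edge of $S$, and 0 otherwise. Put $\epsilon(\nu)=|\chi(\nu)-\nu(S)|$. Then
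$$\epsilon(\nu)=\min\{\nu(S),1-\nu(S)\}\le(\nu\otimes\nu)(S).$$
So the sum $\Sigma$ of $\epsilon$ over all $2N$ distributions is at most $(D_0(S)+D_\phi(S))/K$.

The number of matched pairs whose medians are separated by the edge of $S$ is
$$\Big|\sum_g\chi(\nu_g)-\sum_g\chi(\mu_{X_g})\Big|\le\Sigma+\Big|\frac{\mathrm{out}(S)}K-\frac{\phi(S)}{K^2}\Big|\le\Sigma+\frac{2x(\delta S)}K.$$
Also $(\nu\otimes\mu)(S)\le\epsilon(\nu)+|\chi(\nu)-\chi(\mu)|+\epsilon(\mu)$. Summing over the matched pairs gives $D_1(S)\le2K\Sigma+2x(\delta S)=O(x(\delta S))$. ∎

**Theorem 3.6** *Given a feasible instance of $SymG$ or $AsymG$ on an undirected graph, a randomized polynomial-time algorithm finds with high probability a routing with $x_e=O(\beta u_e+b_{\max}\log n)$ for all $e$.*

**Proof:** Apply Lemma 3.2 with $q=2$. The vector $6u$ is sufficient. Lemma 3.3, Theorem 2.6 and Lemma 3.5 give a backbone and a hub forest of load $O(\beta)u$. Now apply Lemmas 2.5, 3.2(d) and 2.3. ∎

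With unit thresholds and capacities, the least congestion lies between 1 and $k$. Running the algorithm with the capacities multiplied by $1,2,4,\dots$ approximates it to within $O(\beta)$.

## 4 Network Design with costs

Applied to an optimal reservation, Lemma 3.5 shows that some hub forest has both low cost and low congestion. We cannot compute it in this way, since we do not know that reservation. The obvious linear relaxation is also of no use, because it lets each leaf spread its hub over many vertices. We will instead restrict the distributions at the nodes to a small explicit family.

In this section $q=\lceil\log_2n\rceil$, and the instance comes from Lemma 3.2. Thus $K$, $N$ and all $u_e$ are at most $n^{O(1)}$, and $L=O(\log n)$. We write $A\lesssim B$ for $A\le(\log n)^{O(1)}B$, with an absolute constant in the exponent.

### 4.1 Anchors

Put $\kappa=8(1+\ln2n)$. The first lemma shows that, after a limited lengthening of the edges, nearby vertices can spread flow to a common distribution.

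**Lemma 4.1** *Let $\ell>0$, and let $A:V\to\mathbb R_{>0}$ have total $a$, with $A(v)\ge a/(2n)$ for all $v$. In polynomial time we can compute $w\in\mathbb R^E_{\ge0}$ and, for each vertex $v$, a random path $Q_v$ from $v$ to a distribution $\pi_v$, with the following properties. Distances are taken with edge lengths $c_e/\ell+w_e$.*

*(a) $u\cdot w\le a/8$.*

*(b) $\sum_vA(v)\Pr[e\in Q_v]\le\kappa u_e$ for all $e$, and $\mathbb E\,c(Q_v)\le\kappa\ell$ for all $v$.*

*(c) For every nonempty set $C$ of diameter at most 1, we can compute a distribution $\pi_C$ with $\pi_C\le12\pi_v$ for all $v\in C$.*

**Proof:** Let $\alpha=A/a$, and write $KL$ for relative entropy. For each $v$, the variables are a distribution $\pi_v$ and a unit flow $f_v$ from $v$ to $\pi_v$. Let $f_v(e)$ be the total flow on $e$ in both directions. Consider the convex program
$$\min\ \Phi=\sum_v\alpha(v)\big(KL(\pi_v\|\alpha)+c\cdot f_v/\ell\big)\qquad\text{s.t.}\quad\sum_v\alpha(v)f_v\le\kappa u/a.$$

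For $w\ge0$, define
$$Z_v=\sum_{v'}\alpha(v')\exp(-\mathrm{dist}(v,v')),\qquad\gamma_v(v')=\frac{\alpha(v')\exp(-\mathrm{dist}(v,v'))}{Z_v}.$$
The length of $f_v$ is at least $\sum_{v'}\pi_v(v')\,\mathrm{dist}(v,v')$, and therefore
$$\Delta_v:=KL(\pi_v\|\alpha)+(c/\ell+w)\cdot f_v+\ln Z_v\ \ge\ KL(\pi_v\|\gamma_v)\ \ge\ 0.$$
We get $\Delta_v=0$ by taking $\pi_v=\gamma_v$ and using shortest paths. So the Lagrangian dual is the concave function
$$\Psi(w)=-\sum_v\alpha(v)\ln Z_v-\kappa\,u\cdot w/a,$$
and every feasible primal solution satisfies $\Phi-\Psi(w)\ge\sum_v\alpha(v)\Delta_v$.

Taking $\pi_v$ to be the point mass at $v$ and $f_v=0$ satisfies the capacity constraints strictly, so there is no duality gap. We have $\Phi\ge0$ and $Z_v\ge\alpha(v)\ge1/(2n)$. The latter shows that every $w$ with $\Psi(w)\ge-1$ satisfies (a). Both programs may thus be restricted to explicit polytopes, with arc flows at most 1 in the primal. The ellipsoid method [12] finds in polynomial time feasible solutions with $\Phi-\Psi(w)\le1/(1600n^3)$.

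For these solutions (a) holds, and $\Delta_v\le1/(800n^2)$ for every $v$. In particular, $c\cdot f_v/\ell\le\Delta_v-\ln Z_v\le\kappa$. A path decomposition of $f_v$ gives $Q_v$, which proves (b).

By Pinsker's inequality, $\|\pi_v-\gamma_v\|_1\le1/(20n)$. For $v,v_0\in C$ we have $\gamma_v\ge\exp(-2)\gamma_{v_0}$. So the pointwise minimum of the $\pi_v$ over $v\in C$ has mass at least $\exp(-2)-1/20>1/12$. Normalizing it gives $\pi_C$. ∎

We also use sparse covers [2]. For some $\rho=\Theta(1/\log n)$ with $\rho\le1$, and any nonnegative edge lengths, one can compute in polynomial time a family of vertex sets of diameter at most 1 such that every ball of radius $\rho$ lies in one of the sets and every vertex lies in $O(\log n)$ of them.

An *anchor* is a pair $(C,\pi)$ of a set $C\subseteq V$ and a distribution $\pi$ on $V$, which need not be supported on $C$. A *singleton* anchor consists of a set $\{v\}$ and the point mass at $v$.

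A *cloud* $(s,\mu,P)$ consists of a weight $s\ge1$, a distribution $\mu$, and a random path $P$ from $\mu$ to $\mu$ with independent ends. Its load is $s\Pr[e\in P]$. The next lemma constructs anchors without knowing the clouds that will use them.

**Lemma 4.2** *Given $\ell_0>0$ and $1\le U\le n^{O(1)}$, we can compute in polynomial time a family of anchors in which each vertex lies in the sets of $O(\log^3n)$ anchors, and for which the following holds. Take any clouds of total load at most $\Gamma u$, where $\Gamma\le U$, each having $\mathbb E\,c(P)\le U\ell_0$. Then each cloud can be given an anchor $(C,\pi)$ and a random path $Q$ from $\mu$ to $\pi$ so that:*

*(a) $\mu(C)\ge1-1/(4L)$, and the anchor is a singleton if $\mu$ is a point mass;*

*(b) $\mathbb E\,c(Q)\lesssim\mathbb E\,c(P)+\ell_0$;*

*(c) $\sum s\Pr[e\in Q]\lesssim\Gamma u_e$ for all $e$, where the sum is over the clouds.*

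**Proof:** Choose an integer $R=O(\log n)$ with $R\ge L$ such that
$$\frac4\rho\,U\,2^{-R}u(E)<\theta:=\frac1{4(R+1)^2}.$$
Put $\eta=(R+1)\theta$. Then $\eta\le1/(4L)$ and $\eta^2=\theta/4$.

**The family:** The *scales* are the numbers $\ell=2^p\ell_0$ with $0\le p\le\lceil\log_2(16U/(\rho\theta))\rceil$. For each scale we construct edge weights $w_0,\dots,w_R$ with $u\cdot w_r\le2^{-r}u(E)$, starting from $w_0\equiv1$.

In round $r\ge1$, let $A_r(v)$ be $\sum_{e\ni v}u_ew_{r-1}(e)$ plus a constant independent of $v$, chosen to make the total $2^{3-r}u(E)$. The constants supply at least half of this total, so Lemma 4.1 applies to $\ell$ and $A_r$. It gives $w_r$. Take a sparse cover for the lengths $c/\ell+w_r$, and include the anchor $(C,\pi_C)$ for each of its sets.

Also include all singleton anchors. There are $O(\log n)$ scales and $O(\log n)$ rounds, which gives the bound for each vertex.

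**Types:** Fix a cloud, and use the least scale with $\ell\ge16\,\mathbb E\,c(P)/(\rho\theta)$. Then $\ell\lesssim\mathbb E\,c(P)+\ell_0$. Call $P$ *long* if $c(P)/\ell>\rho/4$. This has probability at most $\theta/4$.

The *type* of a path is the largest $r$ with $w_r(P)\ge\rho/4$. Every path with an edge has a type, since $w_0\equiv1$. We have $\Pr[e\in P]\le Uu_e$, so by Markov's inequality type $R$ has probability less than $\theta$.

Suppose first that every type has probability less than $\theta$. This includes the case of a point mass. The ends of $P$ then coincide with probability at least $1-\eta$. They are independent, so some vertex $v$ has $\mu(v)\ge1-\eta$. Use the singleton anchor at $v$, and let $Q$ be $P$ conditioned to end at $v$. Its first vertex has law $\mu$, and its law is at most twice that of $P$.

**Choosing the anchor:** Otherwise, let $r-1$ be the largest type that has probability at least $\theta$, so that $1\le r\le R$. Measure lengths by $c/\ell+w_r$. A path that is neither long nor of type at least $r$ has length at most $\rho/2$. This event fails with probability at most $\theta/4+R\theta\le\eta$.

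By independence of the ends, some ball $B$ of radius $\rho/2$ has $\mu(B)\ge1-\eta$. Choose a set $C$ from the cover of round $r$ that contains the concentric ball of radius $\rho$. Use the anchor $(C,\pi_C)$, which satisfies (a).

Let $\mathcal E$ be the event that $P$ has type $r-1$, is not long, and has an end in $B$. Then $\Pr[\mathcal E]\ge\theta-\theta/4-\eta^2=\theta/2$. On $\mathcal E$, every vertex of $P$ lies in $C$.

**The path to the anchor:** Draw $P'$ from $P$ conditioned on $\mathcal E$. Pick an edge $e$ of $P'$ with probability proportional to $w_{r-1}(e)$, and let $v\in C$ be its first endpoint. Form $Q$ from three pieces, deleting cycles at the end:

1. a fresh copy of $P$, conditioned to end at the first vertex of $P'$;
2. the part of $P'$ up to $v$;
3. the path $Q_v$ of round $r$, conditioned to end at a vertex drawn from $\pi_C$.

The ends of $P$ are independent, so $Q$ goes from $\mu$ to $\pi_C$. The law of $P'$ is at most $2/\theta$ times that of $P$. Its first vertex therefore has law at most $(2/\theta)\mu$, and so the law of the first piece is also at most $2/\theta$ times that of $P$. Given $v$, the law of the third piece is at most 12 times that of $Q_v$. Hence $\mathbb E\,c(Q)\le(4/\theta)\mathbb E\,c(P)+12\kappa\ell$, which proves (b).

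For (c), the singleton cases and the first two pieces have total load at most $(4/\theta)\Gamma u$. To bound the third pieces, sum over the clouds that use one scale and one round $r$. Since $w_{r-1}(P')\ge\rho/4$,
$$\sum s\Pr[v\text{ is picked}]\le\sum_{e\ni v}\frac2\theta\,\Gamma u_e\,\frac{4w_{r-1}(e)}\rho\le\frac{8\Gamma}{\theta\rho}A_r(v).$$
By Lemma 4.1(b), their third pieces have load at most $96\Gamma\kappa u/(\theta\rho)$. There are $O(\log^2n)$ choices of a scale and a round, so (c) follows. ∎

### 4.2 The approximation algorithm

**Theorem 4.3** *Given a feasible instance of $SymG$ or $AsymG$ on an undirected graph, a randomized polynomial-time algorithm finds with high probability a routing with*
$$c\cdot x\le(\log n)^{O(1)}OPT,\qquad x_e\le(\log n)^{O(1)}u_e+O(b_{\max}\log n)\quad\text{for all }e.$$

**Proof:** We may assume that we know a number $Y$ with $0<OPT\le Y\le2\,OPT$. Indeed, a positive optimum is at least the least positive cost times the least threshold, and at most $c\cdot u$. We try the polynomially many relevant powers of two. To cover the case $OPT=0$, we also run Theorem 3.6 on the component of zero-cost edges that contains the terminals, if there is one. We output the cheapest routing found that meets the stated bound on $x_e$.

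Apply Lemma 3.3 to $6x^0$. This fixes the groups. By Theorem 2.6, it gives a flow for $D_0$, and hence a backbone, of load $O(\beta)x^0$. By Lemmas 2.5, 3.2(d) and 2.3, it now suffices to find a hub forest whose load $\xi$ satisfies
$$\xi\lesssim u\qquad\text{and}\qquad c\cdot\xi\lesssim OPT.\tag{4.1}$$
We show that such a forest exists with all its non-root distributions taken from anchors. We then find one by rounding a linear program.

**An anchored forest:** For the analysis, put $\bar x=6x^*+\beta x^0$. This vector is sufficient. The flow for $D_0$ shows that $D_0(S)=O(\bar x(\delta S))$ for every set $S$. Lemma 3.5 gives a hub forest and a flow for $D_\phi$, and both loads satisfy (4.1).

Each block $X$ of height $t<L$, with its part of this flow, is a cloud of weight $q^t$ and distribution $\mu_X$. The clouds have total weight at most $2NK^2$ and total load $O(\beta^2)u$. Put $\ell_0=Y/(NK^2)$. Each cloud has $\mathbb E\,c(P)\lesssim Y=NK^2\ell_0$. So Lemma 4.2 applies with $\Gamma=O(\beta^2)$ and $U=NK^2(\log n)^{O(1)}$. The algorithm knows $\ell_0$ and $U$, and it computes the family of anchors.

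Replace the distribution of each non-root node $z$ by that of its anchor $(C_z,\pi_z)$. Its new path $F'_z$ concatenates the reverse of its parent's path $Q$ (omitted if the parent is a root), the old path $F_z$, and its own path $Q$. The leaves keep their hubs.

The path $Q$ of a cloud of weight $q^t$ is used with total weight at most $q^t+q^2q^{t-1}=(q+1)q^t$. By Lemma 4.2(b) and (c), the load $\bar\xi$ of the new forest still satisfies (4.1). Fix $\Lambda=(\log n)^{O(1)}$, depending only on $n$, such that $4L\bar\xi\le\Lambda u$.

**The linear program:** A *chain* of height $t<L$ is a sequence $\omega=(g,a_{L-1},\dots,a_t)$ of a group and of anchors whose sets have a common vertex. If $t=0$, we require $a_0$ to be a singleton. The chains of height $L$ are the sequences $(g)$. Let $\omega^-$ be $\omega$ without its last anchor. Let $\pi_\omega$ be the distribution of that anchor, and put $\pi_{(g)}=\nu_g$.

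Choosing the common vertex first, we see that the number of chains of each height is at most
$$Nn\,\big(O(\log^3n)\big)^L\le Nn\,q^{O(L)}=Nn\,K^{O(1)}.$$
This is polynomial, which is the reason for our choice of $q$.

Each chain has a variable $y_\omega\ge0$. Each chain of height less than $L$ also has a single-commodity flow $f_\omega$ from $y_\omega\pi_{\omega^-}$ to $y_\omega\pi_\omega$, and we put $f_{(g)}=0$. For a chain $\omega$ of height $t$, define the edge vector
$$m_\omega=q^tf_\omega+q^2\sum_{\sigma:\,\sigma^-=\omega}m_\sigma.$$
The program is
$$\begin{aligned}\min\quad&\sum_gc\cdot m_{(g)}&&\text{(LP)}\\ \text{s.t.}\quad&y_{(g)}=1&&\text{for all }g,\\&\sum_{\sigma:\,\sigma^-=\omega}y_\sigma=y_\omega&&\text{for all }\omega\text{ of positive height},\\&m_\omega\le\Lambda y_\omega u&&\text{for all }\omega,\\&\sum_gm_{(g)}\le\Lambda u.\end{aligned}$$

**Feasibility:** Put $\varepsilon=1/(4L)$. In the anchored forest, discard every leaf whose hub lies outside $C_z$ for some non-root ancestor $z$, counting the leaf itself as an ancestor. The old distribution of $z$ was the law of the hub of a uniformly random leaf below $z$. So by Lemma 4.2(a), each height discards at most an $\varepsilon$ fraction of the leaves of each tree.

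Next, for $t=1,\dots,L-1$ in order, discard the remaining leaves below each node of height $t$ that has fewer than $\varepsilon q^{2t}$ of them. Each height again discards at most an $\varepsilon$ fraction, so every tree keeps at least half its leaves. Call a node *live* if a leaf below it remains. A live node of height $t$ has at least $\varepsilon q^{2t}$ remaining leaves. Its group and the anchors on the way down to it form a chain, because their sets contain the hub of any such leaf.

Let $p_z$ be the fraction of the remaining leaves of its tree that lie below $z$. Put $y_\omega=\sum p_z$, where the sum is over the live nodes $z$ with chain $\omega$. Let $f_\omega$ send $p_z$ units along $F'_z$ for each such $z$. The equality constraints and the flow constraints hold.

Suppose that a live node $z'$ of height $t'$ lies in the subtree of a node $z$ of height $t$ with chain $\omega$. Then $F'_{z'}$ has coefficient $q^{t'}q^{2(t-t')}p_{z'}$ in $m_\omega$. Comparing numbers of remaining leaves gives $q^{2(t-t')}p_{z'}\le p_z/\varepsilon$. Hence
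$$m_\omega\le4L\sum_{z\text{ with chain }\omega}p_z\bar\xi_z,$$
where $\bar\xi_z\le\bar\xi$ is the load due to $z$ and its descendants. So $m_\omega\le4Ly_\omega\bar\xi$ and $\sum_gm_{(g)}\le4L\bar\xi$. Thus (LP) is feasible, with value at most $4L\,c\cdot\bar\xi\lesssim OPT$.

**Rounding:** Solve (LP), and build a hub forest from the top down. The $g$th root gets the chain $(g)$. If a node has chain $\omega$, each of its $q^2$ children independently chooses an extension $\sigma$ with probability $y_\sigma/y_\omega$. The child gets the distribution $\pi_\sigma$ and a random path from a decomposition of $f_\sigma/y_\sigma$.

We charge each non-root node of height $t$ with chain $\omega$ the vector $q^tf_\omega/y_\omega$, which bounds its load. Given that a node has chain $\omega$, the expected charge of its subtree is $m_\omega/y_\omega$. So the expected cost is at most the value of (LP).

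Fix an edge $e$. Let $X_z$ be the charge on $e$ from the subtree of $z$, divided by $\Lambda u_e$. Its conditional mean is $M_\omega=m_\omega(e)/(\Lambda y_\omega u_e)$, which lies in $[0,1]$. Put $\tau_t=1/(L+1-t)$, and note that $\exp(\tau_{t-1})-1\le\tau_t$ for $1\le t\le L$. We claim that a node $z$ of height $t$ satisfies
$$\mathbb E[\exp(\tau_0X_z)\mid z\text{ has chain }\omega]\le\exp(\tau_tM_\omega).\tag{4.2}$$

For $t=0$ this is an equality. For $t\ge1$, let $\sigma$ be the random chain of a child $z'$. By induction and convexity,
$$\mathbb E\exp(\tau_0X_{z'})\le\mathbb E\exp(\tau_{t-1}M_\sigma)\le1+\tau_t\,\mathbb EM_\sigma\le\exp(\tau_t\,\mathbb EM_\sigma).$$
Given $\omega$, the subtrees of the children are independent and the charge of $z$ itself is fixed. Multiplying these bounds and using $\tau_0\le\tau_t$ proves (4.2).

The $N$ trees are independent, $\tau_L=1$, and $\sum_gM_{(g)}\le1$. So the sum $X$ of $X_z$ over the roots satisfies $\mathbb E\exp(\tau_0X)\le\exp(1)$. It follows that
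$$\Pr[X>(L+1)(1+4\ln n)]\le n^{-4}.$$
Take a union bound over the edges, and apply Markov's inequality to the cost. With probability at least $1/2$, the forest satisfies (4.1). ∎

We have not optimized the exponents in Theorem 4.3, and they are large. We do not know whether constant factors are possible, or whether the term $b_{\max}\log n$ can be removed when some edges are much thinner than the largest threshold. Our routings are generally not trees, so the results do not cover the capacitated problem in which a tree is required.

## A The reduction to unit thresholds

This Appendix proves Lemma 3.2.

**Normalizing:** Exchange senders and receivers if necessary, so that the total receiver threshold $B$ is at most the total sender threshold. Lower every sender threshold that exceeds $B$ to $B$. The valid demands do not change, and the sender total is still at least $B$.

Let $K$ be the least power of $q$ with $K\ge8k$. Scale thresholds and capacities so that $B=K/2$. No reservation exceeds $B$, so we may replace each $u_e$ by $\min\{u_e,K\}$.

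**The unit instance:** Call a sender or receiver *large* if $b_i\ge1$, and *small* otherwise. On each side, the small ones have total threshold at most $k\le K/8$. Hence the sum of $\lceil b_i\rceil$ over the large ones is at least $3K/8$ on each side. For the receivers it is also at most $2B=K$.

We can therefore choose integers $n_i$ with $\lceil b_i\rceil\le n_i\le3\lceil b_i\rceil$ for the large $i$, so that they sum to $K$ over the receivers and to a positive multiple $NK$ of $K$ over the senders. The unit instance has $n_i$ copies of each large $i$, at the location of $i$.

Since $n_i\le3K$, we have $N\le3k$, which proves (a). Since $n_i\le6b_i$, any valid demand of the unit instance adds up to six times a valid demand of the original. Letting the copies use the optimal paths proves (b).

**The vector $x^0$:** Solve the multipath linear program [1, 7]. It minimizes $c\cdot x$ over unit flows $f_{ij}$ between all senders and receivers and vectors $y_i\in\mathbb R^E_{\ge0}$, subject to
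$$f_{ij}\le y_i+y_j,\qquad x=\sum_ib_iy_i\le u.$$
Let $x^0$ be its optimal reservation. By Lemma 2.1, an optimal routing gives a feasible solution, so $c\cdot x^0\le OPT$.

Every valid demand $d$ satisfies $\sum_{ij}d_{ij}f_{ij}\le x^0$. So every valid demand of the unit instance has a flow of load at most $6x^0$. Applying this to matchings across cuts proves (c).

**Transferring a plan:** To *imitate* a sender or receiver of the unit instance is to own an independent sample of its random edge set. Each large $i$ imitates a uniformly random one of its own copies.

Each small $i$ first walks to a uniformly random member of the opposite side of the unit instance, and then to an independent uniformly random member of its own side. It draws both paths from the flows $f_{ij}$ and owns their edges. It then imitates the member that it has reached. This defines a plan for the original instance.

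The expected total threshold that imitates any one member is at most $1+k/K\le2$. So imitation contributes at most $2\xi$ to the load.

The walks define four expected demands, one for each side and each of the two steps. In each of them, a small $i$ has total demand at most $b_i$, and a large $i$ has total demand at most $kn_i/K\le6kb_i/K\le b_i$. All four are valid, so the walks contribute at most $4x^0$. This proves (d). ∎
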